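# Concave approximations of the zero-norm beyond global minimizers: stationary points, level sets and basins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Lorenzo, Liuzzi, Rinaldi, Schoen and Sciandrone proved that global minimizers of smooth approximations of the zero-norm over a compact set accumulate at sparsest points. For increasing concave approximations, we extend this result to stationary points. On every compact set, their normalized objective values converge to the zero-norm of the limit point, provided that the approximating functions satisfy one further condition. The condition is also necessary, and it holds for the exponential and logarithmic functions. For compact convex sets we obtain two results at finite parameter values. Under the same condition, level sets of the concave objective at levels bounded away from the integers are homotopy equivalent to those of the zero-norm. Without it, the deep local minimizers identify exactly the inclusion-minimal supports, and we determine the depth beyond which they identify sparsest supports.

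**Keywords:** zero-norm; concave minimization; stationary points; Frank–Wolfe method; basin depth

## 1. Introduction

An investor who wants to hold few assets, while meeting targets on return and risk, faces the problem

$$\min\{\|x\|_0:\ \mu^Tx=\beta,\ x^TQx\le\alpha,\ e^Tx=1,\ x\ge0\}. \tag{1}$$

Here $\mu$ and $Q$ are the mean vector and the covariance matrix of the returns, $e$ is the vector of ones, and $\|x\|_0$ is the size of $\operatorname{supp}x=\{i:x_i\ne0\}$. Problem (1) is an instance of

$$s^\star=\min\{\|x\|_0:\ x\in S\}, \tag{2}$$

where $S\subset R^n_+$ is nonempty and compact. A common strategy is to minimize $\sum_i f(x_i)$ instead, with $f(t)=1-\exp(-ut)$ [15] or $f(t)=\log(\epsilon+t)$ [19].

In [6, Theorem 2.1], it is shown for a class of functions including these two that, as the parameter approaches its limit, all accumulation points of *global minimizers* solve (2). Several other works study global minimizers. On polyhedral sets, exact equivalence at a finite parameter is proved in [7,15,17,20]. In [13], the limit theorem is extended to objectives with an additional difference-of-convex term. In [14], which builds on [2], exact equivalence on every compact set is obtained for surrogates that are constant beyond a threshold.

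The algorithm of [6], however, computes stationary points by the Frank–Wolfe method, and moves between them by comparing their concave objective values. Results on global minimizers do not say that these values measure sparsity. Local minimizers are considered in [13], but every feasible point is a local minimizer of (2), so convergence to local minimizers carries no information here. Sharper local results are known for unconstrained least squares [5,18] and for box constraints [3]. In [12], Morse theory is developed for a smooth objective under a cardinality constraint. We know of no corresponding results for the concave approximations of (2) on general compact or compact convex sets.

Our contributions, for smooth increasing concave approximations, are the following:

- We extend [6, Theorem 2.1] to stationary points on arbitrary compact sets, and to local minimizers on compact semialgebraic sets. Under an additional condition on the functions, the normalized optimality gap converges exactly to $\|\bar x\|_0-s^\star$, where $\bar x$ is the limit point. We prove that the condition is necessary.
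- For the logarithmic function, we show that the same conclusion holds for points computed with $O(n\log(1/\epsilon))$ linear minimizations.
- For convex $S$, under the same condition, we show that the two objectives eventually have homotopy equivalent level sets at levels bounded away from the integers.
- For convex $S$, we classify the deep local minimizers and find the exact depth that can replace global optimality in [6, Theorem 2.1].

Section 2 treats stationary points, and Section 3 their inexact computation. Level sets are studied in Section 4 and basins in Section 5. Section 6 discusses the scope of the results.

## 2. Concave formulations and their stationary points

In this section, we state our assumptions and prove the main result. After rescaling, we may suppose that $S\subset[0,1]^n$. Let $f_k:[0,1]\to R$ be concave and continuously differentiable, with $f_k'>0$. We normalize it by setting

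$$\varphi_k(t)=\frac{f_k(t)-f_k(0)}{f_k(1)-f_k(0)},$$

which affects neither minimizers nor stationary points, and consider

$$v_k=\min\Big\{F_k(x)=\sum_{i=1}^n\varphi_k(x_i):\ x\in S\Big\}. \tag{3}$$

We use two assumptions.

**(A)** For each $t\in(0,1]$, we have $\varphi_k(t)\to1$.

**(B)** For each $\delta\in(0,1]$, and along any subsequence,

$$t_k\to0\quad\text{and}\quad\frac{t_kf_k'(t_k)}{f_k'(\delta)}\to0\qquad\text{imply}\qquad\varphi_k(t_k)\to0.$$

Assumption (A) follows from assumptions (i)–(iv) of [6]. Under those, either $f_k$ converges pointwise to the step function, or $f_k(0)\to-\infty$ while $f_k(t)$ has a finite limit for each $t>0$.

Both (A) and (B) hold for the usual families:

- For $f_k(t)=1-\exp(-u_kt)$ with $u_k\to\infty$, the premise of (B) gives $t_k\le\exp(-u_k\delta/2)$ for large $k$. Hence $u_kt_k\to0$.
- For $f_k(t)=\log(\epsilon_k+t)$ with $\epsilon_k\to0$, the premise gives $t_k/\epsilon_k\to0$. The same is true for the function $-(\epsilon_k+t)^{-p}$ of [17], with $p>0$ fixed.

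For $I\subset\{1,\dots,n\}$, let $S_I=\{x\in S:\operatorname{supp}x\subset I\}$. We call $x\in S$ *stationary* for (3) if

$$\nabla F_k(x)^T(y-x)\ge0\qquad\text{for all }y\in S_{\operatorname{supp}x}. \tag{4}$$

This is weaker than requiring the inequality for all $y\in S$, so it covers the exit tests of both Frank–Wolfe variants in [6]. By concavity,

$$F_k(y)\le F_k(x)+\nabla F_k(x)^T(y-x). \tag{5}$$

Thus global minimizers are stationary even when $S$ is not convex. When $S$ is convex, so are local minimizers.

The following lemma is essentially the argument of [6].

**Lemma 2.1** *Assume (A). If $x^k\to\bar x$ in $S$ along a subsequence, then $\varphi_k(x^k_i)\to1$ for $i\in\operatorname{supp}\bar x$, and $\liminf F_k(x^k)\ge\|\bar x\|_0$. Moreover, $v_k\to s^\star$.*

*Proof* If $\bar x_i>0$, then $\varphi_k(\bar x_i/2)\le\varphi_k(x_i^k)\le1$ for large $k$. This gives the first two claims. Applying them to convergent subsequences of minimizers yields $\liminf v_k\ge s^\star$. Finally, $v_k\le s^\star$ because $F_k\le\|\cdot\|_0$. ∎

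The inequality in the lemma can be strict. For instance, $\varphi_k(\sqrt{\epsilon_k})\to1/2$ for the logarithmic function. Our main result shows that stationarity excludes this behaviour.

**Theorem 2.2** *Let $S$ be compact, and assume (A) and (B). Suppose that either*

(I) *$x^k$ is stationary for (3) for every $k$, or*

(II) *$S$ is semialgebraic and $x^k$ is a local minimizer of (3) for every $k$.*

*Then, along any subsequence converging to a point $\bar x$, we have $\varphi_k(x_i^k)\to0$ whenever $\bar x_i=0$, and*

$$F_k(x^k)\to\|\bar x\|_0,\qquad F_k(x^k)-v_k\to\|\bar x\|_0-s^\star. \tag{6}$$

*In particular, $\bar x$ solves (2) if and only if $F_k(x^k)-v_k\to0$ along that subsequence.*

*Proof* Let $I=\operatorname{supp}\bar x$, and choose $\delta\in(0,1]$ with $\bar x_i>\delta$ for all $i\in I$. For large $k$ and $i\in I$, we have $x_i^k>\delta$, and hence $0<\varphi_k'(x_i^k)\le\varphi_k'(\delta)$. We claim that

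$$A_k:=\sum_{i\notin I}x_i^k\varphi_k'(x_i^k)=o(\varphi_k'(\delta)). \tag{7}$$

The terms of $A_k$ are nonnegative, so (7) and (B) give $\varphi_k(x_i^k)\to0$ for $i\notin I$. Lemma 2.1 then yields (6). It remains to prove (7).

*Case I.* For large $k$, we have $I\subset\operatorname{supp}x^k$, so we may take $y=\bar x$ in (4). We obtain

$$A_k\le\sum_{i\in I}\varphi_k'(x_i^k)(\bar x_i-x_i^k)\le\varphi_k'(\delta)\|\bar x-x^k\|_1.$$

*Case II.* Fix $\eta>0$, and let $T_S(x)$ be the Bouligand tangent cone. Let $B$ be the set of $x\in S$ for which no $d\in T_S(x)$ satisfies

$$d_i\le-x_i\quad(i\notin I),\qquad |d_i|\le\eta\quad(i\in I). \tag{8}$$

By the Tarski–Seidenberg theorem, $B$ is semialgebraic. Suppose that $\bar x$ lies in its closure. The curve selection lemma [4, Proposition 8.1.13] gives an analytic arc $\gamma:(-1,1)\to R^n$ with $\gamma(0)=\bar x$ and $\gamma(t)\in B$ for $t>0$.

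For $t>0$, the vector $d(t)=-2t\gamma'(t)$ belongs to $T_S(\gamma(t))$, and it tends to zero with $t$. For $i\notin I$, either $\gamma_i\equiv0$, or $\gamma_i(t)=ct^m+O(t^{m+1})$ with $c>0$ and $m\ge1$. In both cases, $d_i(t)\le-\gamma_i(t)$ for small $t>0$. Thus $d(t)$ satisfies (8) at $\gamma(t)$, a contradiction.

Hence $x^k\notin B$ for large $k$. Choose $d\in T_S(x^k)$ satisfying (8). Local optimality gives

$$0\le\nabla F_k(x^k)^Td\le-A_k+n\eta\,\varphi_k'(\delta).$$

Since $\eta$ is arbitrary, (7) follows. ∎

For global minimizers the gap in (6) is zero, and we recover the conclusion of [6, Theorem 2.1].

We next give a version that is uniform over all stationary points. Call $I$ *admissible* if $S_I\ne\emptyset$, and *minimal* if, in addition, no proper subset of $I$ is admissible. Put

$$J_t(x)=\{i:x_i\ge t\},\qquad \delta_S=\min_{I\text{ not admissible}}\ \min_{x\in S}\ \max_{i\notin I}x_i,$$

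with $\delta_S=1$ if every set is admissible. A related constant is used in [2,14]. Compactness gives $\delta_S>0$, and by definition

$$J_t(x)\text{ is admissible for all }x\in S\text{ and }0<t\le\delta_S. \tag{9}$$

**Corollary 2.3** *Assume (A) and (B). There are $\delta\in(0,\delta_S]$ and numbers $\theta_k\to0$ such that, for large $k$, every stationary point $x$ of (3) satisfies*

$$\sum_{i\notin J_\delta(x)}\varphi_k(x_i)\le\theta_k,\qquad\big|F_k(x)-|J_\delta(x)|\big|\le\theta_k.$$

*Proof* There is $\delta\in(0,\delta_S]$ such that, for large $k$, no stationary point has a component with $x_i<\delta$ and $\varphi_k(x_i)\ge1/2$. Otherwise, a convergent subsequence of stationary points would have $x_i^k\to0$ and $\varphi_k(x_i^k)\ge1/2$ for a fixed $i$, contrary to Theorem 2.2.

Let $\omega_k$ be the supremum of $\varphi_k(x_i)$ over all components $x_i<\delta$ of stationary points, or zero if there are none. Suppose that $\omega_k\not\to0$. Then there are $c>0$, an index $i$ and a subsequence of stationary points $x^k\to\bar x$ with $c\le\varphi_k(x_i^k)<1/2$. Lemma 2.1 forces $\bar x_i=0$, again contradicting Theorem 2.2. We can therefore take $\theta_k=n\max\{\omega_k,1-\varphi_k(\delta)\}$. ∎

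Once $\theta_k<1/2$, any two stationary points $x,y$ with $|J_\delta(y)|<|J_\delta(x)|$ satisfy $F_k(y)<F_k(x)$. The acceptance test of monotonic basin hopping in [6] then accepts every decrease in the size of the admissible set $J_\delta$, and rejects every increase.

The small components cannot in general be taken to be zero. In (1), let $n=3$, $\mu=\beta e$ and $\alpha=0.06$, and define $Q$ by $x^TQx=\|x-(e^Tx)c\|_2^2$ with $c=(0.5,0.3,0.2)$. The feasible set is a disc that touches the boundary of the simplex only at $(0.6,0.4,0)$. For strictly concave $f$, the derivative there along the tangent $(1,-1,0)$ is $f'(0.6)-f'(0.4)<0$. So every local minimizer has three positive components, although $s^\star=2$.

We now show that (B) is exactly the condition needed.

**Theorem 2.4** *Suppose that (A) holds and (B) fails. Then there are a compact convex set $S\subset[0,1]^2$ and a subsequence of strict local minimizers $x^k\to\bar x$ of (3) with $\liminf F_k(x^k)>\|\bar x\|_0$.*

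*Proof* There are $\delta\in(0,1]$, $\theta>0$ and a subsequence such that

$$t_k\to0,\qquad\varphi_k(t_k)\ge\theta,\qquad q_k:=t_k\varphi_k'(t_k)/\varphi_k'(\delta)\to0.$$

Put $r_k=\max\{2q_k,\sqrt{t_k}\}$, and take $k$ so large that $r_k<\delta/2$. Define

$$a_k=\varphi_k'(\delta-r_k),\qquad b_k=\frac{a_kr_k}{2t_k}.$$

Concavity gives $\varphi_k'(\delta)\le a_k\le2/\delta$. Hence $b_k\ge\varphi_k'(t_k)$ and $b_kt_k\to0$. In particular, $b_k<\theta/t_k\le\varphi_k'(0)$ for large $k$. So there is $w_k\in(0,t_k]$ with $\varphi_k'(w_k)=b_k$, and

$$0\le\varphi_k(t_k)-\varphi_k(w_k)\le b_kt_k\to0.$$

The points $x^k=(\delta-r_k,w_k)$ converge to $\bar x=(\delta,0)$, and

$$F_k(x^k)=1+\varphi_k(t_k)+o(1). \tag{10}$$

Consider the affine functions

$$\ell_k(y)=b_k^{-1}\nabla F_k(x^k)^T(y-x^k)=\frac{2t_k}{r_k}(y_1-x_1^k)+y_2-w_k.$$

We have $\ell_k(\bar x)=2t_k-w_k>0$ and $2t_k/r_k\le2\sqrt{t_k}\to0$. Therefore, for fixed $j$ and $k\to\infty$,

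$$\ell_j(x^k)\to\ell_j(\bar x)>0,\qquad\ell_k(x^j)\to w_j>0.$$

By induction, we can extract a subsequence on which $\ell_k(x^j)>0$ whenever $j\ne k$.

Let $S$ be the convex hull of $\bar x$ and this subsequence. It is compact. Since $\ell_k$ is positive on the compact set $\{\bar x\}\cup\{x^j:j\ne k\}$, there is $c_k>0$ such that $\ell_k(y)\ge c_k\|y-x^k\|_2$ at all generators of $S$. By convexity, the inequality holds on $S$. Thus $x^k$ is a strict local minimizer, and (10) completes the proof. ∎

Assumption (B) does not follow from the assumptions of [6]. The family

$$f(t)=1-\tfrac12\exp(-u^4t)-\tfrac12\exp(-ut)+t/u,\qquad u\to\infty, \tag{11}$$

satisfies those assumptions. At $t=u^{-3}$, however, $tf'(t)/f'(\delta)=O(1/u)$ while $\varphi(t)\to1/2$.

## 3. Inexact stationarity and the Frank–Wolfe method

In this section, we show that a fixed stopping tolerance suffices for the logarithmic function. For $x\in S$, define the gap

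$$g_\epsilon(x)=\max\Big\{\sum_{i=1}^n\frac{x_i-y_i}{\epsilon+x_i}:\ y\in S_{\operatorname{supp}x}\Big\}. \tag{12}$$

A step of the reduced-dimension Frank–Wolfe method used in [6] replaces $x$ by a maximizer in (12).

**Proposition 3.1** *Let $S$ be compact and $f_k(t)=\log(\epsilon_k+t)$, with $\epsilon_k\to0$.*

(a) *The conclusions of Theorem 2.2 hold for all $x^k\in S$ with $\limsup g_{\epsilon_k}(x^k)<1$. They can fail when the upper limit equals $1$.*

(b) *From any feasible point, the method reaches $g_\epsilon(x)\le1/2$ within $2n\log(1+1/\epsilon)$ steps.*

*Proof* (a) Let $\bar x$, $I$ and $\delta$ be as in the proof of Theorem 2.2. Taking $y=\bar x$ in (12), we find $c>0$ such that, for large $k$,

$$\sum_{i\notin I}\frac{x_i^k}{\epsilon_k+x_i^k}\le g_{\epsilon_k}(x^k)+\frac{\|x^k-\bar x\|_1}{\delta}\le1-c.$$

Hence $x_i^k\le\epsilon_k/c$ and $\varphi_k(x_i^k)\to0$ for $i\notin I$. Lemma 2.1 gives (6). For the second claim, take $S=[0,1]$ and $x^k=\sqrt{\epsilon_k}$. The gap tends to $1$, and $F_k(x^k)\to1/2$.

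(b) We use the standard telescoping argument (see, for example, [10]). By concavity, each step decreases $\sum_i\log(\epsilon+x_i)$ by at least $g_\epsilon(x)$. This function varies by at most $n\log(1+1/\epsilon)$ on $S$. ∎

## 4. Level sets of the concave objective

In this section and the next, $S$ is convex, as it is in problem (1). Note that replacing a compact subset of $R^n_+$ by its convex hull changes neither the admissible sets nor the values $s^\star$ and $v_k$. We write

$$Z_m=\{x\in S:\|x\|_0\le m\},\qquad L_k(c)=\{x\in S:F_k(x)\le c\},\qquad\eta_k(t)=n(1-\varphi_k(t)).$$

**Lemma 4.1** *Let $x\in S$, $0<t\le\delta_S$ and $z\in S_{J_t(x)}$. Then $|J_t(x)|\le F_k(x)+\eta_k(t)$, and $F_k\le F_k(x)+\eta_k(t)$ on the segment $[x,z]$.*

*Proof* For $i\in J_t(x)$, we have $1\le\varphi_k(x_i)+\eta_k(t)/n$. This gives the first claim. It also bounds the increase of these terms along the segment, since $\varphi_k\le1$. The other components do not increase along the segment. ∎

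**Theorem 4.2** *Let $S$ be compact and convex, assume (A) and (B), and let $\theta\in(0,1/2)$. For all sufficiently large $k$, the inclusion*

$$Z_m\subset L_k(c)$$

*is a homotopy equivalence for every integer $m\ge0$ and every $c\in[m+\theta,m+1-\theta]$.*

*Proof* Take $k$ so large that Corollary 2.3 applies with $\theta_k<\theta/2$, and that $\eta_k(\delta_S/2)<\theta/2$. Put $c'=c+\theta/2$, and denote the inclusions by $\iota:Z_m\to L_k(c)$ and $\iota':L_k(c)\to L_k(c')$.

*Step 1: a continuous rounding map.* Choose $z^J\in S_J$ for each admissible $J$. Using (9), define

$$\rho(x)=\frac2{\delta_S}\int_{\delta_S/2}^{\delta_S}z^{J_t(x)}\,dt,\qquad x\in S.$$

The sets $J_t(x)$ and $J_t(x')$ agree outside a set of $t$ of measure at most $\|x-x'\|_1$, so $\rho$ is continuous. By convexity, $\rho(x)\in S_J$ with $J=J_{\delta_S/2}(x)$.

If $x\in L_k(c)$, Lemma 4.1 gives $|J|<m+1$ and $[x,\rho(x)]\subset L_k(c')$. If $x\in Z_m$, this segment lies in $S_{\operatorname{supp}x}\subset Z_m$. Thus $\rho$ maps $L_k(c)$ into $Z_m$, and

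$$\rho\iota\simeq\mathrm{id}_{Z_m},\qquad\iota'\iota\rho\simeq\iota'. \tag{13}$$

*Step 2: descent from level $c'$ to level $c$.* We adapt the deformation argument of Morse theory, using Frank–Wolfe steps in place of a flow. The compact set

$$W=\{x\in S:c-\theta/2\le F_k(x)\le c'\}$$

contains no stationary point, because its values are at distance at least $\theta/2$ from the integers. So each $x\in W$ has some $y\in S$ with $\nabla F_k(x)^T(y-x)<0$, and the same $y$ works in a neighbourhood of $x$. A partition of unity, convexity and compactness give a continuous map $y:W\to S$ and $\gamma>0$ with

$$\nabla F_k(x)^T(y(x)-x)\le-\gamma\qquad(x\in W).$$

On $W$, put

$$\chi(x)=\min\Big\{1,\frac2\theta\Big(F_k(x)-c+\frac\theta2\Big)\Big\},\qquad T(x)=x+\chi(x)(y(x)-x).$$

Extend $T$ continuously to $L_k(c')$ by $T(x)=x$ outside $W$. By (5), we have $F_k\le F_k(x)$ on $[x,T(x)]$, and $F_k(T(x))\le F_k(x)-\gamma$ whenever $F_k(x)\ge c$.

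For an integer $N\ge\theta/(2\gamma)$, the iterate $P=T^N$ therefore maps $L_k(c')$ into $L_k(c)$, and $P\iota'\simeq\mathrm{id}_{L_k(c)}$. Together with (13), this gives

$$\iota\rho\simeq P\iota'\iota\rho\simeq P\iota'\simeq\mathrm{id}_{L_k(c)}.$$

Hence $\rho$ is a homotopy inverse of $\iota$. ∎

Assumption (B) cannot be omitted here. For the family (11), the proof of Theorem 2.4 gives strict local minimizers $x^k\notin Z_1$ with values $c_k\to3/2$. Each $x^k$ is an isolated point of $L_k(c_k)$, so the inclusion of $Z_1$ misses a component.

Theorem 4.2 lets us compute how the level sets change across each integer. For admissible $I$, consider the simplicial complex

$$K^I=\{J\subset I: I\setminus J\text{ is admissible}\}.$$

Homology is taken over a field, and $\tilde H_{-1}(\{\emptyset\})$ is one-dimensional.

**Corollary 4.3** *Under the assumptions of Theorem 4.2, for large $k$, $0\le m\le n$ and $j\ge0$,*

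$$H_j\big(L_k(m+\tfrac12),L_k(m-\tfrac12)\big)\cong\bigoplus_{I\text{ admissible},\ |I|=m}\tilde H_{j-1}(K^I).$$

*Proof* By Theorem 4.2 and the five lemma, the left-hand side is $H_j(Z_m,Z_{m-1})$, where $Z_{-1}=\emptyset$. Put $B_I=\bigcup_{i\in I}S_{I\setminus\{i\}}$.

Finite unions of compact convex sets are locally star-shaped, and hence are Euclidean neighbourhood retracts [9, Theorem A.7]. Inclusions between them are thus cofibrations, so relative homology can be computed from quotients. The quotient $Z_m/Z_{m-1}$ is the wedge of the spaces $S_I/B_I$ over admissible $I$ of size $m$. Since $S_I$ is contractible, $H_j(S_I,B_I)\cong\tilde H_{j-1}(B_I)$.

Finally, a finite union of compact convex sets is homotopy equivalent to its nerve [1]. For $B_I$, the nerve is $K^I$. ∎

These groups depend only on which supports are admissible. By Hochster's formula [16, Theorem 1.34], their dimensions are the graded Betti numbers of the ideal generated by the monomials $\prod_{i\in I}X_i$ with $I$ admissible. For $j=0$, they count the minimal sets of size $m$.

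## 5. Basins and their depth

In this section, we determine which local minimizers identify minimal or sparsest supports. Adapting the notion used for simulated annealing in [8], define the *depth* of $x\in S$ as

$$d_k(x)=\inf_\gamma\ \max_{0\le t\le1}F_k(\gamma(t))-F_k(x).$$

The infimum is over continuous paths in $S$ from $x$ to points $y$ with $F_k(y)<F_k(x)$. Global minimizers have infinite depth. Since $S$ is convex, points of positive depth are local minimizers.

A *chain* is a finite sequence of admissible sets in which consecutive sets are comparable by inclusion. Its *height* is the largest size of its members. For admissible $I$ with $|I|>s^\star$, let $b(I)$ be the least $h$ such that a chain of height $|I|+h$ joins $I$ to a set of smaller size. Let $D$ be the maximum of the numbers $b(I)$, or zero if there is no such $I$. If $I^\star$ is a sparsest support, the chain $I,\ I\cup I^\star,\ I^\star$ shows that $D\le s^\star$.

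**Theorem 5.1** *Let $S$ be compact and convex. Write $J(x)=J_{\delta_S}(x)$, and fix $k$ with $\eta:=\eta_k(\delta_S)<1/2$.*

(a) *Every $x\in S$ has either $d_k(x)\le\eta$ or $d_k(x)\ge1-\eta$. In the second case, $J(x)$ is minimal and $F_k(x)\le|J(x)|$. Every minimal set arises in this way.*

(b) *If $d_k(x)>D+\eta$, then $|J(x)|=s^\star$. If $D\ge1$, some $x\in S$ has $d_k(x)\ge D-\eta$ and $|J(x)|>s^\star$.*

*Proof* We first relate paths to chains. Given a chain $I_0,\dots,I_p$ of height $M$, choose $z^l\in S_{I_l}$. Each segment $[z^l,z^{l+1}]$ lies in $S_{I_l}$ or in $S_{I_{l+1}}$. Thus $F_k\le M$ on the resulting polygonal path.

Conversely, let $F_k\le c$ on a path $\gamma$. By (9) and Lemma 4.1, the sets $J(\gamma(t))$ are admissible and have size at most $c+\eta$. Moreover,

$$J(x')\subset J(x)\quad\text{for all }x'\text{ sufficiently close to }x. \tag{14}$$

Hence the set of $t$ for which a chain of height at most $c+\eta$ joins $J(\gamma(0))$ to $J(\gamma(t))$ is open and closed. It therefore contains $t=1$.

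Next, we construct deep points by restricted minimization, in the spirit of [11]. Let $I$ be admissible and let $h\ge1$ be an integer. Let $\mathcal C$ consist of the sets joined to $I$ by chains of height at most $|I|+h-1$, and put

$$Y(I,h)=\{x\in S:J(x)\in\mathcal C,\ F_k(x)\le|I|\}.$$

This set contains $S_I$. It is closed, since a limit point $x$ has $|J(x)|\le|I|$ by Lemma 4.1, and then $J(x)\in\mathcal C$ by (14).

Let $x$ minimize $F_k$ on $Y(I,h)$. Any $y\in S$ with $F_k(y)<F_k(x)$ has $J(y)\notin\mathcal C$. Every chain from $J(x)$ to $J(y)$ thus has height at least $|I|+h$, so every path from $x$ to $y$ reaches the level $|I|+h-\eta$. Since $F_k(x)\le|I|$, we obtain

$$d_k(x)\ge h-\eta. \tag{15}$$

(a) If $I$ is minimal and $h=1$, then $\mathcal C=\{I\}$. So (15) gives a point with $J(x)=I$ and depth at least $1-\eta$.

Now suppose that $d_k(x)>\eta$, and put $I=J(x)$. By Lemma 4.1, no $z\in S_I$ has $F_k(z)<F_k(x)$. Hence

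$$|I|-\eta\le F_k(x)\le F_k(z)\le\|z\|_0\le|I|\qquad(z\in S_I).$$

It follows that $I$ is minimal and $x\in Y(I,1)$. If some $y\in Y(I,1)$ had $F_k(y)<F_k(x)$, the path $[x,z]\cup[z,y]$ with $z\in S_I$ would give $d_k(x)\le\eta$, by Lemma 4.1. So $x$ minimizes $F_k$ on $Y(I,1)$, and (15) applies.

(b) Suppose that $|J(x)|>s^\star$. Move from $x$ along a segment to $S_{J(x)}$, and then follow a chain realizing $b(J(x))$. On this path,

$$F_k\le\max\{F_k(x)+\eta,\ |J(x)|+D\}\le F_k(x)+D+\eta.$$

The final value is at most $|J(x)|-1<F_k(x)$. Thus $d_k(x)\le D+\eta$.

If $D\ge1$, choose $I$ with $b(I)=D$ and take $h=D$. All members of $\mathcal C$ then have size at least $|I|>s^\star$, and (15) gives the required point. ∎

The hypothesis on $k$ is explicit in terms of $\delta_S$. We have $\eta\le n\exp(-u\delta_S)$ for the exponential function, and $\eta\le n\log(1/\delta_S)/\log(1+1/\epsilon)$ for the logarithmic one.

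**Corollary 5.2** *Let $S$ be compact and convex, assume (A), and let $x^k\in S$.*

(a) *If $\liminf d_k(x^k)>0$, every accumulation point has minimal support. Every minimal set is obtained from some such sequence.*

(b) *If $\liminf d_k(x^k)>D$, every accumulation point solves (2). Whenever $D\ge1$, this conclusion fails for some sequence with $d_k(x^k)\to D$.*

*Proof* By (A), $\eta_k(\delta_S)\to0$. Suppose that $\liminf d_k(x^k)>0$, and pass to a subsequence with $x^k\to\bar x$ and $J(x^k)=I$ constant. By Theorem 5.1(a), $I$ is minimal and $F_k(x^k)\le|I|$ for large $k$. We have $I\subset\operatorname{supp}\bar x$, while Lemma 2.1 gives $\|\bar x\|_0\le|I|$. Hence $\operatorname{supp}\bar x=I$. All the claims now follow from Theorem 5.1. ∎

## 6. Concluding remarks

For smooth increasing concave approximations, the link with the zero-norm established in [6] extends beyond global minimizers. Under (A), normalized stationary values converge to the zero-norm of the limit on every compact set if and only if (B) holds. On convex sets, (A) and (B) also give homotopy equivalent level sets away from the integer levels. There, (A) alone allows global optimality to be replaced by a depth that stays above the combinatorial constant $D$ by a fixed amount. All these conclusions apply to the sparsest portfolio problem (1), with either the exponential or the logarithmic function, and need no constraint qualification.

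The results do not give an efficient method for finding a sparsest point, since stationary points need not be sparsest and we provide no procedure for computing depth. The parameter thresholds in Corollary 2.3 and Theorem 4.2 come from compactness arguments. Explicit bounds for them in problem (1) remain to be found.
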